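# On the Convergence of Iterated Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering method CONCOR repeatedly replaces a matrix by the Pearson correlations of its rows. Since 1968 it has been observed to end in a rank-one matrix with entries ±1, although it has fixed points of higher rank. This has been explained only for matrices of order at most four. We prove that, in every order, each fixed point of rank at least two is unstable, and that the initial matrices attracted to such points have measure zero. We then prove convergence to a ±1 matrix for almost all data with three variables, and for almost all data satisfying a balance condition. Random symmetric data satisfy this condition with high probability once the number of objects is a constant multiple of the number of variables.

## 1 Introduction

Given $n$ objects described by $p$ variables, form their $n\times n$ correlation matrix $P_0$. Let $P_{t+1}$ be the matrix of correlations between the rows of $P_t$. In practice $P_t$ quickly approaches a *sign matrix* $ss^T$, with $s\in\{\pm1\}^n$ non-constant, and the signs split the objects into two groups. McQuitty [1] and Breiger, Boorman and Arabie [2] built clustering methods on this observation. Under the name CONCOR, it became a standard tool of social network analysis.

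The iteration also has fixed points of higher rank, which need not define a split. This raises the following question:

**For arbitrary $n$, can a set of initial matrices of positive measure converge to anything other than sign matrices?**

The question was recently answered for $n=3$ [6] and $n=4$ [8]. To our knowledge, for larger $n$ it was not even known whether a fixed point of higher rank can be attracting.

We follow the strategy that Crăciun and Ghoshdastidar [9] used for gradient descent with large step-sizes. They bound the linearization along a whole set of fixed points, and show through the Jacobian determinant that preimages of null sets are null. The stable manifold theorem then rules out convergence to that set. By this route **we show that the answer is no for every $n$.**

The determinant gives more here. The correlation map is injective along natural invariant families, so a determinant larger than one forces almost every orbit to escape towards rank one. This yields convergence theorems for arbitrary $n$. It does not prove almost-everywhere convergence for all data: Theorem 11 identifies the case that remains.

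### 1.1 Technical Contributions

1. Every fixed point of rank $d\ge2$ has an eigenvalue with real part at least $2(d+1)/(d+2)\ge 3/2$ (Proposition 3). The proof is a trace identity and needs no classification of fixed points.
2. The correlation map is non-singular between matrices of the appropriate ranks (Proposition 5).
3. The initial matrices that converge to a limit of rank at least two form a null set (Theorem 7).
4. Almost every orbit converges to a sign matrix, unless it stays away from rank two and its mean entry exceeds $1/4$ infinitely often (Theorem 11). Corollary 12 gives conditions on the data that exclude this alternative.

**Example.** For $n=3$, the matrices
$$\begin{pmatrix}1&-\frac12&-\frac12\\-\frac12&1&-\frac12\\-\frac12&-\frac12&1\end{pmatrix},\qquad \begin{pmatrix}1&-1&0\\-1&1&0\\0&0&1\end{pmatrix}$$
are fixed points of rank two. Their unstable eigenvalues are $3/2$ and $4/\sqrt3$, respectively. The constant $3/2$ is therefore sharp.

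## 2 Related Work

### 2.1 Iterated Correlations

Schwartz [3] analyzed iterated covariances by spectral decomposition, and left the normalized iteration open. Kruskal [4] proved convergence near sign matrices, and Alhajj Hassan [7] gave local quadratic bounds. Chen [5] studied the loss of rank along the iteration and its symmetric limits.

Alhajj Hassan [6] classified the fixed points for $n=3$ and proved global convergence in that order. The closest work is [8], which proves for $n=4$ that almost every orbit converges to a sign matrix. It also answers two listed open questions for $n=4$: no orbit approaches the all-ones matrix, and no fixed point of higher rank is asymptotically stable. **Lemma 1 and Theorem 7 answer both questions for all $n$.**

### 2.2 Null Sets in Dynamical Systems

The argument of [9] builds on Lee et al. [10] and Ahn, Zhang and Sra [11]. As in Muşat and Boumal [12], we use a center-stable manifold theorem that allows a singular derivative. Proving almost-everywhere convergence from the growth of a volume is in the spirit of Rantzer [13].

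## 3 Preliminaries

### 3.1 The Correlation Map

Fix $n\ge3$. A correlation matrix is a positive semidefinite matrix with unit diagonal. Those of order $n$ and rank $d$ form a manifold $\mathcal E_d$. Eigenvalues $\lambda_k$ are listed in decreasing order. With $H=I-\mathbf 1\mathbf 1^T/n$, the *correlation map* is
$$G(P)=D^{-1/2}PHP\,D^{-1/2},\qquad D=\operatorname{diag}(PHP).$$
It is analytic on the symmetric matrices with unit diagonal and no constant row. The only correlation matrix with a constant row is $\mathbf 1\mathbf 1^T$. Every sign matrix is fixed. We write $P_t=G^t(P_0)$.

**Lemma 1 (Limit rank).** There is $\delta=\delta(n)>0$ such that every correlation matrix $P_0\neq\mathbf 1\mathbf 1^T$ has the following properties.

(a) For $t\ge1$, $P_t$ has an entry at most $1-1/(2n^2)$, and $\operatorname{diag}(P_tHP_t)\succeq\delta I$.

(b) There is an integer $r$, the *limit rank*, such that $\lambda_r(P_t)\ge\delta$ for $t\ge1$ and $\lambda_{r+1}(P_t)\to0$.

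(c) If $r=1$, the orbit converges to a sign matrix.

*Proof.* (a) Let $h_i$ be the centered rows of $P$, scaled to unit length. A unit vector orthogonal to $\mathbf 1$ has largest entry at least $1/(2n)$ and smallest entry at most $-1/(2n)$. Choose $j$ minimizing $P_{1j}$. Then $h_1$ is smallest at position $j$, while $h_j$ is largest there. Hence $|h_1-h_j|\ge1/n$, so $G(P)_{1j}\le1-1/(2n^2)$. Compactness gives $\delta$.

(b) Since $PHP\preceq P^2$, we have $\lambda_k(P_{t+1})\le\lambda_k(P_t)^2/\delta$ for $t\ge1$. An eigenvalue that drops below $\delta$ therefore tends to zero.

(c) The limit points lie in a finite set of fixed points. Thus $P_{t+1}-P_t\to0$, and there is only one limit point. ∎

### 3.2 Configurations and Quadratic Forms

Each $P\in\mathcal E_d$ is the Gram matrix of a *configuration* of unit vectors $v_1,\dots,v_n$ spanning $\mathbb R^d$. The Gram map is a surjective submersion from such configurations to $\mathcal E_d$, so null sets correspond under it. In particular, if an $n\times p$ data matrix has a density, its correlation matrix has a density on $\mathcal E_d$ with $d=\min(n,p-1)$.

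Let $\mathbb E$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to a uniformly chosen index $j$. Put
$$m=\mathbb Ev,\qquad u=v-m,\qquad C=\mathbb E\,uu^T,\qquad \tau=\operatorname{tr}C=1-|m|^2,$$
and let $c_1\ge\dots\ge c_d$ be the eigenvalues of $C$. The mean entry of $P$ is $\overline P=|m|^2$. Rows $i$ and $j$ of $P$ have covariance $v_i^TCv_j$. So $G$ replaces each $v_j$ by the unit vector along $C^{1/2}v_j$, and $\operatorname{rank}G(P)=\operatorname{rank}C$.

Fix a spanning configuration $x$, and let $\mathcal P$ be the cone of positive definite $d\times d$ matrices. For $A\in\mathcal P$ set
$$\rho_j=\sqrt{x_j^TAx_j},\qquad v_j=\frac{A^{1/2}x_j}{\rho_j},\qquad P_x(A)_{ij}=v_i\cdot v_j,$$
$$T(A)=\operatorname{Cov}(Ax/\rho)=A^{1/2}CA^{1/2}.$$
Whenever $C\succ0$, we have $G(P_x(A))=P_x(T(A))$. Write $\operatorname{sym}Z=(Z+Z^T)/2$. Differentiation gives, for symmetric $W$,
$$DT(A)[A^{1/2}WA^{1/2}]=A^{1/2}\mathcal L(W)A^{1/2},\qquad \mathcal L(W)=\operatorname{sym}\mathbb E\big[(2Wv-(v^TWv)v)u^T\big].\tag{1}$$

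**Remark 2 (Testing null sets).** A Borel set $Z\subset\mathcal E_d$ is null if and only if $P_x^{-1}(Z)$ is null for almost every $x$. Indeed, each $g\in GL_d$ acts diffeomorphically on configurations by $x_j\mapsto gx_j/|gx_j|$, and the resulting Gram matrix is $P_x(g^Tg)$. Apply Fubini's theorem to the pairs $(g,x)$.

## 4 Main Results: Possible Limits

We first bound the spectrum at a fixed point. We then prove non-singularity and combine the two.

### 4.1 The spectrum at a fixed point

**Proposition 3 (Higher rank is unstable).** Let $P\in\mathcal E_d$, $d\ge2$, be a fixed point with configuration $v$. Then $DG(P)$ has an eigenvalue with real part at least $2(d+1)/(d+2)$. It has a corresponding eigenvector in the complexified image of $DP_v(I)$.

*Proof.* The rank is preserved, so $C\succ0$. Put $s_j=|C^{1/2}v_j|$. The vectors $C^{1/2}v_j/s_j$ have Gram matrix $P$, so they equal $Ov_j$ for some orthogonal $O$. The matrix $M=O^TC^{1/2}$ satisfies
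$$Mv_j=s_jv_j,\qquad M^TM=C.$$
In particular, it is diagonalizable with positive eigenvalues.

Take $x=v$ and define $\tilde T(A)=M^{-T}T(A)M^{-1}$. Then $\tilde T(I)=I$, and $G\circ P_v=P_v\circ\tilde T$ near $I$. By (1),
$$D\tilde T(I)W=2\operatorname{sym}(MWM^{-1})-\mathbb E\big[(v^TWv)\operatorname{sym}(M^{-T}vu^TM^{-1})\big].$$

An orthonormal basis $W_k$ of the symmetric matrices satisfies $\sum_kW_kZW_k=\frac12((\operatorname{tr}Z)I+Z^T)$. So the first term, as an operator in $W$, has trace $\operatorname{tr}M\operatorname{tr}M^{-1}+\operatorname{tr}(M^TM^{-1})$. The subtracted term has trace
$$\mathbb E\big[(v^TM^{-T}v)(u^TM^{-1}v)\big]=\mathbb E\,u^TM^{-2}v=\operatorname{tr}(M^{-2}C)=\operatorname{tr}(M^TM^{-1}).$$
Therefore
$$\operatorname{tr}D\tilde T(I)=\operatorname{tr}M\,\operatorname{tr}M^{-1}\ge d^2.\tag{2}$$
The matrix $I$ is an eigenvector with eigenvalue $1$. The other $(d-1)(d+2)/2$ eigenvalues sum to at least $d^2-1$, so one of them has the claimed real part.

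It remains to show that $DP_v(I)$ does not annihilate its eigenvector. We check that $D\tilde T(I)$ is the identity on $\ker DP_v(I)$.

Let $V$ have rows $v_j^T$, and let $\Lambda=\operatorname{diag}(v_j^TWv_j)$. The kernel is defined by $VWV^T=\operatorname{sym}(\Lambda VV^T)$. Projecting this equation orthogonally to the columns of $V$ shows that $\Lambda V=VZ^T$ for some $Z$. Thus $Zv_j=(v_j^TWv_j)v_j$ and $W=\operatorname{sym}Z$. Now (1) gives $\mathcal L(W)=\operatorname{sym}(Z^TC)$. Since $Z$ commutes with $M$, we get $D\tilde T(I)W=W$. ∎

### 4.2 The correlation map is non-singular

Suppose $C\succ0$. Give the symmetric matrices the inner product $\langle U,\Gamma\rangle_C=\mathbb E[Uu\cdot\Gamma u]$, and set
$$X_\Gamma=v^T\Gamma u,\qquad Y_\Gamma=m^T\Gamma u,\qquad \langle U,N\Gamma\rangle_C=\tfrac12\operatorname{Cov}(X_U,\,X_\Gamma+Y_\Gamma).$$
We have $\operatorname{Var}X_\Gamma\le\|\Gamma\|_C^2$ and $\operatorname{Var}Y_\Gamma\le|m|^2\|\Gamma\|_C^2$. Hence the operator $N$ satisfies
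$$\|N\|\le\tfrac12(1+|m|)<1.\tag{3}$$
Let $d\mu=(\det A)^{-(d+1)/2}dA$, a measure on $\mathcal P$ that is invariant under congruences.

**Lemma 4 (Injectivity and Jacobian).** On the set where $C\succ0$, the map $T$ is an injective local diffeomorphism. Its Jacobian with respect to $\mu$ depends only on $P=P_x(A)$, and equals
$$J(P)=2^{d-1}\det(I-N)\prod_{a<b}\frac{c_a+c_b}{\sqrt{c_ac_b}}>0.\tag{4}$$

*Proof.* Put $\omega=v^TWv$ and $\Gamma=2W-(\mathbb E\omega)I$. The map $W\mapsto\Gamma$ has determinant $2^{d(d+1)/2-1}$. We have $2Wv-\omega v=\Gamma v-(\omega-\mathbb E\omega)v$, and $2\omega$ differs from $X_\Gamma+Y_\Gamma$ by a constant. So (1) becomes
$$\operatorname{tr}(U\mathcal L(W))=\langle U,(I-N)\Gamma\rangle_C.\tag{5}$$
Relative to the Frobenius product, $\langle\cdot,\cdot\rangle_C$ has determinant $\prod_{a\le b}(c_a+c_b)/2$. Since $J=\det\mathcal L/(\det C)^{(d+1)/2}$, formula (4) follows. Positivity follows from (3).

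For injectivity, use the coordinate $B=\gamma(A)A^{-1}$, where $\gamma(A)=\exp\mathbb E\log\rho$. This is a diffeomorphism of $\mathcal P$, with inverse $A=\gamma(B^{-1})^2B^{-1}$. In the direction $\dot A=A^{1/2}WA^{1/2}$ we have $\dot B=-\frac\gamma2A^{-1/2}\Gamma A^{-1/2}$. The computation giving (5) and the variance bounds yield
$$\operatorname{tr}(\dot B\,\dot T)\le-\tfrac\gamma4(1-|m|)\,\mathbb E|\Gamma u|^2,$$
and this holds even when $C$ is singular.

Along the segment from $B_0$ to $B_1\ne B_0$, the function $\operatorname{tr}((B_1-B_0)T)$ is therefore non-increasing. It decreases strictly near an endpoint where $C\succ0$. So $T$ takes different values at the two endpoints. ∎

**Proposition 5 (Preimages of null sets).** Let $2\le d\le n$ and $d'=\min(d,n-1)$. Then $G$ maps almost every point of $\mathcal E_d$ into $\mathcal E_{d'}$, and null subsets of $\mathcal E_{d'}$ have null preimages in $\mathcal E_d$.

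*Proof.* Let $d<n$. Then $\det C$ is a non-zero analytic function on the connected manifold $(S^{d-1})^n$, so $C\succ0$ almost everywhere. Local diffeomorphisms pull null sets back to null sets. The claim follows from Lemma 4 and Remark 2.

For $d=n$, $G$ is an analytic map from the convex set $\mathcal E_n$ to $\mathcal E_{n-1}$. At $I$, the derivative of $PHP$ is $Z\mapsto ZH+HZ$, on symmetric $Z$ with zero diagonal. For diagonal $Z$, the direction $ZH+HZ$ is a rescaling of $H$, which the normalization removes. Together these directions span $\{Q=Q^T:\mathbf 1^TQ\mathbf 1=0\}$, the tangent space at $H$ to the matrices of rank $n-1$. Hence $G$ is a submersion at $I$. By analyticity it is a submersion almost everywhere, and the claim follows. ∎

### 4.3 Dynamics of the correlation map

**Lemma 6 (Center-stable manifold [14, Theorem 5.1]).** Let $z$ be a fixed point of a $C^1$ map of an open subset of Euclidean space. Let $E^{cs}$ be the sum of the generalized eigenspaces of its derivative for eigenvalues of modulus at most one. There are a neighborhood $\mathcal U$ of $z$ and a $C^1$ embedded disc tangent to $E^{cs}$ at $z$, such that the disc contains every point whose forward orbit stays in $\mathcal U$.

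**Theorem 7 (Only sign matrices attract).** Every fixed point of rank at least two is Lyapunov unstable among correlation matrices. For each $2\le d\le n$, the matrices in $\mathcal E_d$ whose orbits converge to something other than a sign matrix form a null set.

*Proof.* By Proposition 5 we may assume $d<n$. Let $P^*$ be a fixed point of rank between $2$ and $d$, with configuration $v$. Proposition 3 gives a real vector $\zeta\notin E^{cs}$ in the image of $DP_v(I)$. Choose a $C^1$ function $\varphi$ near $P^*$ that vanishes on the disc of Lemma 6 and has $D\varphi(P^*)\zeta\ne0$.

Consider any point of $(S^{d-1})^n$ with Gram matrix $P^*$. Deforming it by linear maps of its span shows that $\zeta$ lies in the image of the derivative of the Gram map there. So $\varphi\circ\mathrm{Gram}$ has no critical point over $P^*$. By compactness it has none over a small neighborhood $\mathcal U$ of $P^*$, and its zero set there is null.

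Thus the points of $\mathcal E_d$ whose orbits stay in $\mathcal U$ form a null set. Taking $d=\operatorname{rank}P^*$ proves instability.

Countably many such neighborhoods cover all these fixed points. By Lemma 1, a limit that is not a sign matrix is one of these fixed points, so the orbit eventually stays in one of the neighborhoods. Applying Proposition 5 repeatedly, and taking a countable union over neighborhoods and entry times, finishes the proof. ∎

## 5 Extension: Convergence

Theorem 7 concerns orbits that have a limit. To treat the others we use the size of $J$. Let $\Omega(P_0)$ be the set of limit points of an orbit. By Lemma 1, it is a compact invariant subset of $\mathcal E_r$. On it, $J$ is given by (4) with $d=r$.

**Proposition 8 (Expanding limit sets have null basins).** Let $2\le d\le n$. Consider the $P_0\in\mathcal E_d$ with limit rank at least two such that $\int\log J\,d\nu>0$ for every invariant probability measure $\nu$ on $\Omega(P_0)$. These matrices form a null set.

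The proof is in the appendix. The next two lemmas verify its hypothesis.

**Lemma 9 (Expansion in rank two).** Let $P$ be a recurrent point of a compact invariant subset of $\mathcal E_2$. Then $P$ is fixed and $J(P)\ge5/4$.

*Proof.* **Case 1: the configuration lies on two lines.** Write $v_j=z_{j1}e+z_{j2}f$, with unit vectors $e,f$ and $z_j\in\{(\pm1,0),(0,\pm1)\}$. The $z_j$ are constant along the orbit. Their covariance matrix $K$ is positive definite, because the rank stays two.

Let $R$ be the Gram matrix of $e,f$, and write $e\cdot f=\tanh y$. One step replaces $R$ by the normalization of $RKR$, so
$$\sinh y'=\frac{\frac12\operatorname{tr}K\,\sinh2y+K_{12}\cosh2y}{\sqrt{\det K}}=\kappa\sinh(2y+y_0)$$
for constants $y_0$ and $\kappa\ge1$. Thus $dy'/dy\ge2$, and a recurrent point is fixed.

At that point $\ker DP_v(I)$ has dimension at least two. The proof of Proposition 3 shows that $D\tilde T(I)$ has two eigenvalues equal to $1$. By (2), the third is at least $2$. Hence $J=\det D\tilde T(I)\ge2$.

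**Case 2: there are at least three lines.** Take $x=v$ and $A_0=I$, and rescale the iterates $A_t$ to have determinant one. Three pairwise independent $x_j$ satisfy a relation $\sum b_jx_j=0$, which becomes $\sum b_j\rho_jv_j=0$. So $P_x(A)$ determines the ratios of these $\rho_j$, and hence $A$, continuously. It follows that $A_0$ is recurrent.

We show that
$$\Psi(A)=\frac1{n^2}\sum_{i,j:\,x_i\ne x_j}\log\big(\rho_i^2\rho_j^2(1-P_x(A)_{ij})\big)$$
does not decrease along the orbit. Write a pair of current vectors as $\sqrt{1-\beta}\,s\pm\sqrt\beta\,w$, with $s,w$ orthonormal. Averaging over all ordered pairs gives $C=\mathbb E[2\beta ww^T]$.

A step applies $\hat C^{1/2}$, where $\hat C=C/\sqrt{\det C}$. Put $\sigma=s^T\hat Cs=w^T\hat C^{-1}w$, and note that $w^T\hat Cw\ge1/\sigma$.

Suppose $0<\beta<1$, and let $q=\sqrt{\beta/(1-\beta)}$ be the tangent of half the angle of the pair. Since areas are preserved, the pair's term in $\Psi$ is $\log(1+q^2)$ plus a constant. Computing the cotangent of the new angle gives
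$$1/q'-q'=\sigma/q-q\,w^T\hat Cw,$$
so $q'\ge q/\sigma$. By convexity of $\log(1+q^2)$ in $\log q$, the term increases by at least
$$-2\beta\log\sigma\ge2\beta(1-\sigma).$$
For $\beta=1$ the increment is $2\log w^T\hat Cw$, and the same bound holds. Averaging gives
$$\Psi(A_{t+1})-\Psi(A_t)\ge\operatorname{tr}C-\operatorname{tr}(C\hat C^{-1})=(\sqrt{c_1}-\sqrt{c_2})^2.$$
Recurrence now forces $C=\frac\tau2I$ at $P$, so $P$ is fixed.

Since $\mathcal L(I)=C$, $J$ is the determinant of the compression of $\frac2\tau\mathcal L$ to traceless matrices. For traceless $U,W$, writing (1) as an average over pairs gives
$$\operatorname{tr}(U\mathcal L(W))=\mathbb E\,2\beta\big[(3-2\beta)(w^TUw)(w^TWw)+2\beta(s^TUw)(s^TWw)\big].$$
The compression is thus an average, with weights $2\beta/\tau$, of symmetric operators with eigenvalues $3-2\beta$ and $2\beta$. Both eigenvalues are at most $3-\beta$. Moreover,
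$$4\,\mathbb E\beta^2=\mathbb E(1-v_i\cdot v_j)^2=\tau^2+2m^TCm+\operatorname{tr}C^2\ge\tau,$$
so the weighted mean of $\beta$ is at least $1/2$. The compression therefore has trace $3$ and largest eigenvalue at most $5/2$. Its determinant is at least $5/4$. ∎

**Lemma 10 (Expansion in higher rank).** If $P\in\mathcal E_r$ with $r\ge3$, $C\succ0$ and $\overline P\le1/4$, then $J(P)\ge2^{1/4}$.

*Proof.* Here $|m|\le1/2$, $\tau\ge3/4$ and $\|N\|\le3/4$. Let $\Gamma_k$ be an orthonormal basis for $\langle\cdot,\cdot\rangle_C$.

The functional $\Gamma\mapsto v_j^T\Gamma u_j$ has squared norm at most $u_j^TC^{-1}u_j$, and these bounds have mean $r$. Also $\mathbb EX_\Gamma=\langle\Gamma,I\rangle_C$ and $\|I\|_C^2=\tau$. Arguing likewise for $Y$, we get
$$\sum_k\operatorname{Var}X_{\Gamma_k}\le r-\tfrac34,\qquad \sum_k\operatorname{Var}Y_{\Gamma_k}\le\tfrac r4.$$
The trace norm of a product is at most the product of the Hilbert–Schmidt norms. So the eigenvalues $\theta_i$ of $N$ satisfy
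$$\sum_i|\theta_i|\le\tfrac12\Big(r-\tfrac34+\tfrac12\sqrt{r(r-\tfrac34)}\Big)\le\tfrac34\big(r-\tfrac58\big).$$
On $[0,3/4]$ we have $1-\theta\ge4^{-4\theta/3}$. Hence $\det(I-N)\ge4^{-(r-5/8)}$. Each factor of the product in (4) is at least $2$, so
$$\log_2J\ge r-1+\tfrac{r(r-1)}2-2r+\tfrac54=\tfrac{r(r-3)}2+\tfrac14.\qquad∎$$

**Theorem 11 (Convergence alternative).** Let $2\le d\le n$. For almost every $P_0\in\mathcal E_d$, one of the following holds.

(i) The orbit converges to a sign matrix.

(ii) The orbit does not converge, its limit rank is at least three, and $\limsup_t\overline{P_t}>1/4$.

*Proof.* Limit rank one gives (i). If the limit rank is two, Poincaré recurrence and Lemma 9 verify the hypothesis of Proposition 8. If it is at least three and $\limsup\overline{P_t}\le1/4$, Lemma 10 does so. Both cases are therefore null. Theorem 7 removes the remaining convergent orbits. ∎

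Call data rows $y_1,\dots,y_n\in\mathbb R^p$ *balanced* if, for every $h\in\mathbb R^p$ with zero sum, at most $3n/4$ of them satisfy $h\cdot y_j>0$.

**Corollary 12 (Convergence from data).** Let $n,p\ge3$. The iteration converges to a sign matrix:

(a) for almost every $n\times3$ data matrix;

(b) for almost every balanced $n\times p$ data matrix;

(c) with probability at least $1-e^{-cn}$, if $n\ge Kp$ and the rows are i.i.d. with a density symmetric about the origin. Here $c,K>0$ are absolute constants.

*Proof.* (a) The rank is at most two.

(b) No open half-space bounded by a hyperplane through the origin contains more than $3n/4$ of the initial vectors $v_j$. Linear maps and positive rescalings preserve this property, so it holds at every step. For a standard Gaussian vector $g$ and unit vectors $e,v$,
$$e\cdot v=\sqrt{\pi/2}\;\mathbb E_g[(g\cdot e)\operatorname{sign}(g\cdot v)].$$
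Almost surely, the average of $\operatorname{sign}(g\cdot v_j)$ over $j$ lies in $[-\frac12,\frac12]$. Therefore $|m|\le1/2$ at every step, which excludes (ii).

(c) Each of these half-spaces has probability $1/2$. By the Vapnik–Chervonenkis bound [15, Section 8.3] and the bounded differences inequality, all their empirical frequencies are at most $\frac12+O(\sqrt{p/n})+\frac18$, with probability at least $1-e^{-n/32}$. Apply (b). ∎

## 6 Discussion

In every order, sign matrices are the only limits reached with positive probability. For data with three variables and for balanced data, they are reached almost surely. Two questions remain.

**Can alternative (ii) have positive measure?** We have not excluded this for general data, including square matrices of order $n\ge5$. Our lower bound on $J$ deteriorates as $|m|\to1$. By Proposition 8, it would suffice to prove $\int\log J\,d\nu>0$ for all compactly supported invariant measures in rank at least three.

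**What happens for discrete data?** Adjacency matrices lie in a null set, and their symmetries can trap an orbit. Our results apply after an arbitrarily small continuous perturbation. They say nothing about a given unperturbed network.

## Appendix: Proof of Proposition 8

By Proposition 5 we may assume that $d<n$ and that the whole orbit lies in $\mathcal E_d$. Fix the limit rank $r\ge2$. For $A\in\mathcal P$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$ and orthonormal eigenvectors $e=(e_1,\dots,e_d)$, put
$$\Delta(A)=\prod_{a<b,\ b>r}\sqrt{\alpha_a/\alpha_b}.$$

The exponents of $\alpha_1,\dots,\alpha_d$ in $\Delta$ are non-increasing. Horn's inequalities state that $\prod_{a\le k}\lambda_a(A^{1/2}CA^{1/2})\le\prod_{a\le k}\alpha_ac_a$, with equality for $k=d$. They give
$$\Delta(T(A))\le\Delta(A)\Delta(C).\tag{6}$$
In spectral coordinates, $dA$ is proportional to $\prod_{a<b}(\alpha_a-\alpha_b)\,d\alpha\,de$, where $de$ is Haar measure. Hence
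$$\frac{d\mu}{\Delta}\le\text{const}\prod_{a<b\le r}\sqrt{\alpha_a/\alpha_b}\;de\prod_ad\log\alpha_a.\tag{7}$$

### A.1 Volumes grow

We first show that the hypothesis implies
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\log\frac{J(P_s)}{2^{d-r}\Delta(C_s)}>0.\tag{8}$$

Take a subsequence along which $P_s\to P^*$ and the configurations, written in eigenbases of $C_s$, converge. Both $P^*$ and $G(P^*)$ have rank $r$. So $c_r$ stays away from zero, while the coordinates of $v_j$ and $m$ beyond the $r$-th tend to zero.

Use the basis of symmetrized matrix units $\Gamma_{ab}$, $a\le b$, normalized for $\langle\cdot,\cdot\rangle_C$. With subscripts now denoting coordinates,
$$|X_{\Gamma_{ab}}|\le\frac{|v_au_b|+|v_bu_a|}{\sqrt{c_a+c_b}},\qquad |u_a|\le\sqrt{nc_a}.$$
Thus $X_{\Gamma_{ab}}\to0$ whenever $b>r$, and likewise $Y_{\Gamma_{ab}}\to0$. So $\det(I-N)$ tends to its value at $P^*$.

By (4), the ratio in (8) has lower limit at least $J(P^*)$ along the subsequence. Every weak limit of the empirical measures of the orbit is an invariant measure on $\Omega(P_0)$. This proves (8).

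It remains to show that the Borel set of matrices with limit rank $r$ satisfying (8) is null. By Remark 2, we may fix a configuration $x$ in which any $d$ vectors are independent, and work with $A_t=T^t(A_0)$.

Since $C\preceq I$, the matrices $A_t$ decrease. By Lemma 1(a), each $\rho_j^2$ is multiplied by at least $\delta/n$ at every step $t\ge1$. Also $\alpha_r(A_t)\ge\min_j\rho_j^2\,\lambda_r(P_t)/n$. Together with (6) and (8), this shows that it suffices to treat, for each integer $K$, the set $Z$ of $A_0$ such that for all $t\ge1$
$$A_t\preceq KI,\qquad \alpha_r(A_t)\ge e^{-Kt},\qquad \lambda_r(P_x(A_t))\ge\delta,\tag{9}$$
$$\prod_{s<t}J(P_s)\ge K^{-1}e^{t/K}2^{(d-r)t}\Delta(A_t).$$

Let $R_t\subset\mathcal P$ be the region defined by (9). By Lemma 4 and a change of variables, every Borel set $R\subset R_t$ satisfies
$$\mu\{A_0\in Z:A_t\in R\}\le Ke^{-t/K}2^{-(d-r)t}\int_R\frac{d\mu}\Delta.\tag{10}$$
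Constants below may depend on $x$ and $K$.

### A.2 The small eigenvalues do not collapse too fast

Let $L(A)=|\log\alpha_d|$. We claim that for almost every $A_0\in Z$,
$$\limsup_tL(A_t)^{1/t}\le2.\tag{11}$$
If $d=r$, this follows from (9). So assume $d>r$.

Write $\sum_{j\le d+1}b_jx_j=0$ with all $b_j\ne0$, and set $F(A)=\sum_{j\le d+1}b_j\rho_j$. Then $F(A)m=-\sum b_j\rho_ju_j$, so $F^2mm^T\preceq\text{const}\cdot C$. Moreover $C+mm^T=\mathbb E\,vv^T\succeq\text{const}\cdot A$, and $F$ is bounded. Since $T(A)\succeq c_dA$, we obtain
$$\alpha_d(T(A))\ge\text{const}\cdot F(A)^2\alpha_d(A)^2.\tag{12}$$

Next we show that $F$ is rarely small. The product $Q(A)$ of the sums $\sum\pm b_j\rho_j$, over all choices of signs, is a homogeneous polynomial in $A$. It satisfies $|Q|\le\text{const}\,|F|$ on $R_t$.

This polynomial is non-zero at some matrix of rank two. To see this, choose a closed planar polygon with $d+1$ sides of rationally independent lengths. Let $\pi$ be the linear map sending the vectors $b_jx_j$ to its sides, and take $A=\pi^T\pi$.

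Now view $Q(\sum\alpha_ae_ae_a^T)$ as a polynomial in $(\alpha_1,\alpha_2)$. By the last paragraph, one of its top-degree coefficients is a function of $e\in SO(d)$ alone, analytic and not identically zero. We use two standard sublevel bounds, each valid with some exponent $c>0$:

- A non-zero analytic function on a compact connected manifold has absolute value at most $\varepsilon$ on a set of measure $O(\varepsilon^c)$.
- The same holds on a fixed box, uniformly over polynomials of bounded degree having a coefficient of modulus at least one [16].

Split according to whether that coefficient exceeds $\sqrt\varepsilon$ in modulus. It follows that, for some $c>0$ and uniformly in $\alpha_3,\dots,\alpha_d\le K$, the set $\{|F|\le\varepsilon\}$ has measure $O(\varepsilon^c)$ in the variables $(e,\alpha_1,\alpha_2)$.

On $R_t$, the measure (7) is at most $e^{O(t)}de\,d\alpha_1d\alpha_2\prod_{a\ge3}d\log\alpha_a$. The function $e^{-c\sqrt L}$ is integrable in the remaining ordered logarithms. So the subset of $R_t$ where $|F|\le e^{-t^2-\sqrt L}$ has mass at most $e^{O(t)-ct^2}$.

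By (10) and the Borel–Cantelli lemma, almost every orbit from $Z$ meets these subsets only finitely often. For such an orbit and large $t$, (12) gives
$$L(A_{t+1})\le2L(A_t)+2\sqrt{L(A_t)}+2t^2+O(1).$$
This implies (11).

### A.3 The available volume is too small

Let $A\in R_t$. Since $\lambda_r(P_x(A))\ge\delta$, the matrix $(v_j\cdot e_a)$ has an $r\times r$ minor bounded away from zero. Expanding this minor gives independent vectors $x_{j_1},\dots,x_{j_r}$ and indices $a_k\ge k$ such that $|v_{j_k}\cdot e_{a_k}|$ is bounded below. Hence $\rho_{j_k}\le\text{const}\sqrt{\alpha_k}$, and
$$|x_{j_k}\cdot e_a|\le\text{const}\sqrt{\alpha_k/\alpha_a}\qquad(a<k\le r).\tag{13}$$

For fixed eigenvalues and indices, (13) has Haar probability at most $\text{const}\prod_{a<k\le r}\sqrt{\alpha_k/\alpha_a}$. To prove this, generate $e$ by Gram–Schmidt from independent standard Gaussian vectors $g_a$. The frame is independent of their lengths. On the event that all $|g_a|\le1$, (13) implies the same bounds for $x_{j_k}\cdot g_a$, up to a constant. These variables have a bounded joint density, which gives the estimate.

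There are finitely many choices of indices, so this probability cancels the product in (7).

Finally, put $\varepsilon=1/(2Kd)$. By (11), almost all of $Z$ is covered by countably many sets $Z'$ on which $L(A_t)\le K'2^te^{\varepsilon t}$ for all $t$, with $K'$ an integer. On $Z'$, the first $r$ logarithms $\log\alpha_a(A_t)$ range over intervals of length $O(t)$. The others range over intervals of length $O(2^te^{\varepsilon t})$. Now (10) gives
$$\mu(Z')\le\text{const}\cdot t^r\,e^{-t/K+(d-r)\varepsilon t}\longrightarrow0.$$
Hence $Z$ is null. ∎
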